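\documentclass[reqno]{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Gr}{\mathcal G}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}
\pagestyle{plain}

\title{The Graver complexity of $M$-fold matrices\\ with large circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $A$ be an integer matrix with connected column matroid and kernel of
dimension $d\geq2$. The lower bound of Finhold and Hemmecke on the Graver
complexity $g(A^{(M)})$ grows like $d^M$, whatever the entries of $A$ are. We
show that the base of the exponential growth lies between $\kappa^{d+1}$ and
$\kappa^{d^2-1}$, up to factors depending only on $d$, where $\kappa$ is the
largest normalized entry of a circuit of $A$. Both exponents are optimal for
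every $d$. Up to such factors, the base equals $g(A)^{d+1}$ if $d=2$ or if $A$
has a single row. We prove a similar statement for random matrices of fixed
format. For $A=(1,1,N)$ the base is $N^3+O(N^2)$.
\end{abstract}

\section{Introduction}

For $x,y\in\R^n$ write $x\sqsubseteq y$ if $x_iy_i\geq0$ and $|x_i|\leq|y_i|$
for all $i$. The \emph{Graver basis} $\Gr(A)$ of $A\in\Z^{r\times n}$ consists
of the $\sqsubseteq$-minimal nonzero elements of $\Lambda:=\ker(A)\cap\Z^n$.
The integer kernel of the \emph{$M$-fold matrix}
\[
 A^{(M)}:=\begin{pmatrix} I_n&\cdots&I_n\\ A&&\\ &\ddots&\\ &&A\end{pmatrix}
\]
consists of the tables $(x^1,\dots,x^M)$ whose \emph{bricks} $x^t\in\Lambda$
sum to zero. Santos and Sturmfels \cite{SS} proved that the number of nonzero
bricks in an element of $\Gr(A^{(M)})$ is bounded independently of $M$. Its
maximum is the \emph{Graver complexity} $g(A)$. Thus
$|\Gr(A^{(M)})|=O(M^{g(A)})$, a fact on which the polynomial algorithm for
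$N$-fold integer programming in \cite{DHOW} rests.

The matrix $A^{(M)}$ has a Graver complexity of its own, whose growth is
measured by
\[
 \underline\gamma(A):=\liminf_{M\to\infty}g(A^{(M)})^{1/M},\qquad
 \overline\gamma(A):=\limsup_{M\to\infty}g(A^{(M)})^{1/M}.
\]
We write $\gamma(A)$ in statements that hold for both numbers. Berstein and
Onn \cite{BO} showed $2\leq\gamma(A)\leq6$ for $A=(1,1,1)$, and Kudo and
Takemura \cite{KT} obtained $\gamma(A)\geq n-1$ for a row of $n$ ones. Finhold
and Hemmecke \cite{FH} treated general matrices. Their bound gives
$\gamma(A)\geq s-1$, where $s\geq3$ is the largest size of a minimal linearly
dependent subset of $\Gr(A)$. Since $s\leq d+1$ for $d:=\dim\ker(A)$, this
bound never exceeds $d$.

The number $g(A)$, in contrast, is known to depend on the size of the entries.
For pairwise coprime positive $a,b,c$ one has $g((a,b,c))\geq a+b+c$, see
\cite[Example~6]{SS} and \cite{CTV}. Monomial curves in $\mathbb P^3$ were
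studied in \cite{HN,Nairn}, and $g(A)$ was shown in \cite{OTV} to be unbounded
on matrices of fixed format and positive rank with $d\geq2$.

Here we study how $\gamma(A)$ depends on the entries when $d$ is fixed. Call
$A$ \emph{connected} if its column matroid is connected. In general
$g(A^{(M)})$ is the maximum of its values on the connected components, and
components with $d\leq1$ contribute at most $M$. So let $A$ be connected with
$d\geq2$. Let $\delta(A)$ be the largest index in $\Lambda$ of a lattice spanned
by $d$ independent circuits, and let $\tau(A)$ be the same maximum over the
\emph{ear systems} of circuits defined below. We prove
\begin{equation}\label{eq:intro}
 2^{-d^2}\,\tau(A)^{d+1}\;\leq\;\gamma(A)\;\leq\;(7d^2)^{d(d+1)}\,\delta(A)^{d+1}.
\end{equation}
Write $\asymp$ for equality up to factors depending only on $d$. If $d=2$, if
$A$ has one row, or if $A$ has full row rank and pairwise coprime nonzero
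maximal minors, then the two sides match and
\begin{equation}\label{eq:law}
 g(A)\asymp\delta(A),\qquad \gamma(A)\asymp g(A)^{d+1}.
\end{equation}
The same holds with probability at least $1-\varepsilon$ for random matrices of
fixed format with large entries, with factors depending on the format and on
$\varepsilon$. We also show that $s=d+1$. So in these cases the parameter $s$,
which governs the base of the bound in \cite{FH}, is an exponent in the true
growth rate. For every connected $A$ with $d\geq2$, \eqref{eq:intro} yields
lower and upper bounds in terms of the largest normalized circuit entry, both
with optimal exponents. For $A=(1,1,N)$, $N\geq3$, the bound $\gamma(A)\geq2$
of \cite{FH} improves to
\[
 N(N-2)^2\leq\gamma(A)\leq N(N+1)(N+2).
\]
Our lower bound gives nothing new for unimodular matrices such as $(1,1,1)$,
and we do not know whether \eqref{eq:law} holds for all connected matrices with
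$d\geq3$.

As in \cite{BO,KT,FH}, we construct relations on $\Gr(A^{(M)})$ whose
coefficients are multiplied from one brick to the next. The gain has two
sources. We find Graver basis elements that carry a very long multiple of a
prescribed circuit in a single brick, and we pass through the bricks $d$ times,
once for each dimension of $\Lambda$.

Section~\ref{sec:main} contains the proof of \eqref{eq:intro}. The consequences
are derived in Section~\ref{sec:cor}, and Section~\ref{sec:ex} treats
$(1,1,N)$.

\section{Main result}\label{sec:main}

A sum is \emph{conformal} if each of its terms is $\sqsubseteq$ the sum. The
Graver basis $\Gr(L)$ of an arbitrary lattice $L\subseteq\Z^n$ is defined as
above, and every element of $L$ is a conformal sum of elements of $\Gr(L)$. A
\emph{circuit} of $A$ is a nonzero $c\in\Lambda$ with minimal support and
coprime entries. The elements of $\Lambda$ supported in $\supp(c)$ are the
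integer multiples of $c$, so $c\in\Gr(A)$. Every element of $\Gr(A)$ is a
combination of at most $d$ circuits with coefficients in $[0,1]$
\cite[Chapter~4]{St}. Being equal or lying in the support of a common circuit
is an equivalence relation on the column indices \cite[Section~4.1]{Ox}, and
$A$ is connected if there is only one class.

A zero-sum sequence is \emph{minimal} if no proper nonempty subsequence sums to
zero. The following is contained in \cite[Lemma~10 and proof of Theorem~3]{SS}.

\begin{lemma}\label{lem:SS}
Let $C$ be an integer matrix. Writing each brick of an element of
$\Gr(C^{(M)})$ as a conformal sum of elements of $\Gr(C)$ gives a minimal
zero-sum sequence. The largest length of a minimal zero-sum sequence in
$\Gr(C)$ is $g(C)$.
\end{lemma}

In particular, if $b^1,\dots,b^m\in\Gr(C)$ are linearly independent and
$\sum_ih_ib^i\in\Gr(C)$ with $h_i\in\Z$, then
\begin{equation}\label{eq:coeff}
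 g(C)\geq1+\sum_i|h_i|.
\end{equation}

The \emph{determinant} of $d$ independent vectors in $\Lambda$ is the index of
the sublattice they generate. Thus $\delta(A)$ is the largest determinant of
$d$ circuits. The next definition is based on ear decompositions of matroids
\cite{CH}.

\begin{definition}
For circuits $c^1,\dots,c^d$ put $S_k:=\bigcup_{i\leq k}\supp(c^i)$ and
$\Lambda_k:=\{x\in\Lambda:\supp(x)\subseteq S_k\}$. They form an \emph{ear
sequence} if $\Lambda_k$ has rank $k$ for all $k$ and $\supp(c^k)$ meets
$S_{k-1}$ for all $k\geq2$. A set of $d$ circuits is an \emph{ear system} if,
for each of its members, it can be ordered as an ear sequence starting with
that member. The largest determinant of an ear system is $\tau(A)$.
\end{definition}

If $A$ is connected, the fundamental circuits $c^j$, $j\notin B$, of any column
basis $B$ form an ear system. Indeed, a kernel vector is determined by its
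coordinates outside $B$, so the rank condition holds in every order. Moreover,
the intersection graph of the supports is connected, since otherwise $\ker(A)$
would be a direct sum of two nonzero subspaces with disjoint supports.

We will use the following observation twice.

\begin{lemma}\label{lem:two}
Let $x,h\in\Z^m$, $h\neq0$, and suppose that no vector in $x+\Z h$ vanishes on
all of $\supp(h)$. Then there is $y\in x+\Z h$ with $\pm h\not\sqsubseteq y$
and $\pm h\not\sqsubseteq y+h$.
\end{lemma}

\begin{proof}
Let $\alpha$ and $\beta$ be the minimum and the maximum of $x_i/h_i$ over
$i\in\supp(h)$. Then $h\sqsubseteq x+jh$ if and only if $\alpha+j\geq1$, and
$-h\sqsubseteq x+jh$ if and only if $\beta+j\leq-1$. The open interval
$(-1-\beta,1-\alpha)$ contains two consecutive integers unless
$\alpha=\beta\in\Z$, which the hypothesis excludes. \qed
\end{proof}

For a coordinate $e$ that does not vanish on $\Lambda$, the \emph{normalized
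entry} of $x\in\Lambda$ is $\pi_e(x):=x_e/\gcd\{y_e:y\in\Lambda\}$.

\begin{lemma}\label{lem:split}
Let $A$ be connected, let $c$ be a circuit and let $e\notin\supp(c)$. Then
there is $u\in\Gr(A)$ with $\pi_e(u)=1$ and $u+c\in\Gr(A)$.
\end{lemma}

\begin{proof}
Put $S:=\supp(c)$ and let $x\mapsto\bar x$ delete the coordinates in $S$. On
$\Lambda$ this map has kernel $\Z c$, and $\pi_e$ is defined on the image
$\bar\Lambda$. Let $Z$ be the space of rational vectors in $\ker(A)$ that
vanish on $S$. We first find an element of $\Gr(\bar\Lambda)\setminus\bar Z$
on which $\pi_e$ equals $1$.

By connectivity there is a circuit $c'$ whose support contains $e$ and meets
$S$. Among all $z\in\bar\Lambda$ with
$e\in\supp(z)\subseteq\supp(c')\setminus S$, choose one of minimal support.
Every vector of $\bar\Lambda$ supported in $\supp(z)$ is proportional to $z$,
since otherwise we could eliminate an entry of $z$ other than $z_e$. Also
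$z\notin\bar Z$, because a preimage of $z$ in $Z$ would be a nonzero kernel
vector with support strictly inside $\supp(c')$.

Hence there is a rational linear form $\theta$ on the span of $\bar\Lambda$
that vanishes on $\bar Z$ and has $\theta(z)=\pi_e(z)$. The coordinates outside
$\supp(z)$ cut out the line through $z$, so
\[
 \theta(y)=\pi_e(y)+\sum_{f\in F}\beta_fy_f
\]
for some set $F$ of such coordinates that are linearly independent as forms on
$\bar\Lambda$. They remain independent together with $\pi_e$, because
$\pi_e(z)\neq0$. Thus there is $w\in\bar\Lambda$ with $\pi_e(w)=0$ for which
$(w_f)_{f\in F}$ is a positive multiple of $(\beta_f)_{f\in F}$. Adding a large
multiple of $w$ to any lattice vector with $\pi_e=1$, we get $y\in\bar\Lambda$
with $\pi_e(y)=1$ and $\beta_fy_f\geq0$ for all $f\in F$. A conformal
decomposition of $y$ contains a term $y'\in\Gr(\bar\Lambda)$ with
$\pi_e(y')=1$. Then $\theta(y')\geq1$, so $y'\notin\bar Z$.

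No preimage of $y'$ in $\Lambda$ vanishes on all of $S$. By Lemma~\ref{lem:two}
there are preimages $u$ and $u+c$ with $\pm c\not\sqsubseteq u$ and
$\pm c\not\sqsubseteq u+c$. Suppose one of them were a conformal sum of two
nonzero elements of $\Lambda$. As $y'\in\Gr(\bar\Lambda)$, one summand would
have image zero and so be a nonzero integer multiple of $c$, a contradiction.
\qed
\end{proof}

Let $c^1,\dots,c^d$ be an ear sequence of determinant $D$. Call a basis
$u^1,\dots,u^d$ of $\Lambda$ \emph{adapted} to it if $u^1=c^1$ and, for
$k\geq2$,
\[
 \Lambda_k=\Lambda_{k-1}\oplus\Z u^k,\qquad u^k\in\Gr(A),\qquad
 u^k+c^{k-1}\in\Gr(A).
\]
Adapted bases exist. Indeed, the submatrix with column set $S_k$ is connected,
its integer kernel is $\Lambda_k$, and its Graver basis is
$\Gr(A)\cap\Lambda_k$. For $e\in S_k\setminus S_{k-1}$ we have
$\Lambda_{k-1}=\{x\in\Lambda_k:x_e=0\}$ by the rank condition. So
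Lemma~\ref{lem:split}, applied to this submatrix and to $c^{k-1}$, gives $u^k$.
Given an adapted basis, we define integers $\eta_k$ by
\begin{equation}\label{eq:eta}
 c^k\equiv\eta_ku^k\pmod{\Lambda_{k-1}},\qquad\text{so that}\quad
 \eta_1=1,\quad|\eta_1\cdots\eta_d|=D.
\end{equation}

\begin{lemma}\label{lem:long}
Let $d\geq2$ and let $c^1,\dots,c^d$ be an ear sequence of determinant $D$.
\begin{itemize}
\item[(a)] There is a basis $v^1=c^1,v^2,\dots,v^d$ of $\Lambda$ contained in
$\Gr(A)$ such that $c^d=\sum_kh_kv^k$ with all $h_k\neq0$ and
$|h_1|\geq2^{1-d}D$.
\item[(b)] For every $u\in\Gr(A)$ there are an integer $\mu$ with
$|\mu|\geq2^{-d}D$ and an element of $\Gr(A^{(g(A))})$ whose first two bricks
are $u$ and $-\mu c^1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix an adapted basis. We choose $v^k\in\{u^k,u^k+c^{k-1}\}$ for
$k=d,\dots,2$, and any such choice gives a basis. Suppose that $v^j$ and $h_j$
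are fixed for $j>k$ and that $w:=c^d-\sum_{j>k}h_jv^j$ lies in $\Lambda_k$. Let
$h_k$ be the $u^k$-coordinate of $w$. The two candidates for $w-h_kv^k$ lie in
$\Lambda_{k-1}$ and differ by $h_kc^{k-1}$. Their $u^{k-1}$-coordinates
therefore differ by $h_k\eta_{k-1}$, and we can choose $v^k$ such that
$|h_{k-1}|\geq\frac12|h_k\eta_{k-1}|$. Since $h_d=\eta_d$, the claim follows
from \eqref{eq:eta}.

(b) Put $v^0:=c^d$ and $h:=(-1,h_1,\dots,h_d)$. The integer relations on
$v^0,\dots,v^d$ are the integer multiples of $h$. The integer solutions $\xi$
of $u=\sum_{j=0}^d\xi_jv^j$ form a coset of $\Z h$ that does not contain $0$,
and $h$ has full support. By Lemma~\ref{lem:two} there are two solutions that
differ by $h$ and satisfy $\pm h\not\sqsubseteq\xi$. One of them has
$|\xi_1|\geq|h_1|/2$. For this solution put $\mu:=\xi_1$, and form the table
with the bricks $u$ and $-\mu c^1$, followed by $|\xi_j|$ separate bricks
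$-\operatorname{sgn}(\xi_j)v^j$ for each $j\neq1$. The bricks sum to zero.

Suppose this table were a conformal sum of two nonzero kernel elements. Since
$u\in\Gr(A)$, one summand has first brick zero. Its second brick is an integer
multiple of $c^1$, because $c^1$ is a circuit, and each further brick is either
zero or the whole brick. This summand gives a nonzero integer relation
$\zeta\sqsubseteq\xi$ on $v^0,\dots,v^d$, contradicting
$\pm h\not\sqsubseteq\xi$. So the table is a Graver basis element. It therefore
has at most $g(A)$ bricks, and we pad it with zero bricks. \qed
\end{proof}

Part (a) shows that $s=d+1$ for connected $A$ with $d\geq2$, as stated in the
introduction. In part (b) it matters that $c^1$ is a circuit, since merging
equal bricks can otherwise destroy minimality \cite[Example~12]{SS}. We now
link the tables from (b) into one long relation.

\begin{lemma}\label{lem:chain}
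Let $c^1,\dots,c^d$ be an ear sequence of determinant $D$ with adapted basis
$u^1,\dots,u^d$, and let $m\geq3$. Suppose that for each $i$ some element of
$\Gr(A^{(m)})$ begins with the bricks $u^i$ and $-\mu_ic^i$. Then for $M\geq m$,
\[
 g(A^{(M)})\geq2^{1-d}D\cdot\bigl(D\,|\mu_1\cdots\mu_d|\bigr)^{M-m+1}.
\]
\end{lemma}

\begin{proof}
Put $L:=M-m+2\geq2$. Call an element of $\Lambda^L$ a \emph{pattern} if it
consists of the first $L$ bricks of an element of $\Gr(A^{(M)})$. Write
$x[t]\in\Lambda^L$ for the vector with $x$ in brick $t$ and zeros elsewhere.
Graver basis elements stay such if we permute bricks or insert zero bricks.
The tables $(v,-v)$ for $v\in\Gr(A)$ and $(u^i,c^{i-1},-u^i-c^{i-1})$ are
Graver basis elements, since their bricks form minimal zero-sum sequences in
$\Gr(A)$. We may place all unwanted bricks in the last $m-2$ positions. Hence
$c^d[1]$ is a pattern, and so are
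\begin{align*}
 p^{i,t}&:=u^i[t]-\mu_ic^i[t+1] &&(1\leq i\leq d,\ 1\leq t<L),\\
 p^{1,L}&:=u^1[L],\\
 p^{i,L}&:=u^i[L]+\epsilon_ic^{i-1}[1] &&(2\leq i\leq d)
\end{align*}
for any choice of $\epsilon_i\in\{0,1\}$.

Order the basis vectors $u^i[t]$ of $\Lambda^L$ by increasing $i$, and for
equal $i$ by decreasing $t$. Then $p^{i,t}$ is $u^i[t]$ plus an integer
combination of earlier basis vectors. So the $p^{i,t}$ form a basis of
$\Lambda^L$. Let $\psi$ be the linear form that is $1$ on $p^{1,L}$ and $0$ on
all other $p^{i,t}$. By triangularity, the values $\psi(u^j[t])$ with $j<i$ do
not depend on $\epsilon_i,\dots,\epsilon_d$.

Put $z_i:=\psi(c^i[1])$. Then $z_1=\mu_1^{L-1}$. For $i\geq2$ we have
$\psi(u^i[L])=-\epsilon_iz_{i-1}$ and, by \eqref{eq:eta},
\[
 \psi(u^i[t])=\mu_i\eta_i\,\psi(u^i[t+1])+\cdots\quad(t<L),\qquad
 z_i=\eta_i\,\psi(u^i[1])+\cdots,
\]
where the omitted terms involve only values $\psi(u^j[t'])$ with $j<i$.
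Therefore
\[
 z_i=\rho_i-\epsilon_i\,\eta_i(\mu_i\eta_i)^{L-1}z_{i-1}
\]
with $\rho_i$ independent of $\epsilon_i,\dots,\epsilon_d$. We choose
$\epsilon_2,\dots,\epsilon_d$ in this order such that
$|z_i|\geq\frac12|\eta_i|\,|\mu_i\eta_i|^{L-1}|z_{i-1}|$. This gives
\[
 |z_d|\geq2^{1-d}D\cdot\bigl(D\,|\mu_1\cdots\mu_d|\bigr)^{L-1}.
\]

Finally, extend each $p^{i,t}$ to an element of $\Gr(A^{(M)})$. For all $j$ and
$L<t<M$, add the table with $u^j$ in brick $t$ and $-u^j$ in brick $M$. The
added tables are a basis of the kernel elements whose first $L$ bricks vanish.
So altogether we obtain a basis of the integer kernel of $A^{(M)}$ inside
$\Gr(A^{(M)})$. In this basis, an element of $\Gr(A^{(M)})$ extending $c^d[1]$
has $z_d$ as one of its coordinates. Now apply \eqref{eq:coeff}. \qed
\end{proof}

For the upper bounds we use the Steinitz lemma with the constant of \cite{GS}:
vectors of norm at most $R$ in an $m$-dimensional normed space that sum to zero
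can be ordered such that all partial sums have norm at most $mR$. Counting
partial sums is a standard way to bound Graver basis elements, see \cite{EHK}.

\begin{lemma}\label{lem:upper}
For every integer matrix $A$ with $d\geq2$ and every $M\geq2$,
\[
 g(A)\leq(7d^2)^d\,\delta(A),\qquad
 g(A^{(M)})\leq\bigl((7d^2g(A))^d\,\delta(A)\bigr)^{M-1}.
\]
\end{lemma}

\begin{proof}
Consider a lattice in $\R^m$ that contains $\Z^m$ with index $I$, and in it a
minimal zero-sum sequence of vectors of $1$-norm at most $R$, where $R\geq2$.
In a Steinitz ordering the nonempty partial sums are distinct and have $1$-norm
at most $mR$. The unit cubes centered at those in a given coset of $\Z^m$ have
disjoint interiors and lie in the $1$-norm ball of radius $m(R+\frac12)$. This
ball has volume
\[
 \frac{(m(2R+1))^m}{m!}\leq(\mathrm e(2R+1))^m\leq(7R)^m.
\]
So the sequence has length at most $I(7R)^m$.

Take coordinates on $\ker(A)$ with respect to $d$ circuits of determinant
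$\delta(A)$. Then $\Lambda$ contains $\Z^d$ with index $\delta(A)$. By Cramer's
rule and maximality, all circuits have coordinates in $[-1,1]$. Hence the
elements of $\Gr(A)$ have $1$-norm at most $d^2$, and Lemma~\ref{lem:SS} gives
the first bound.

Deleting the last brick identifies the integer kernel of $A^{(M)}$ with
$\Lambda^{M-1}$. By Lemma~\ref{lem:SS}, the elements of $\Gr(A^{(M)})$ have
$1$-norm at most $d^2g(A)$ in our coordinates. The second bound follows with
$m=d(M-1)$ and $I=\delta(A)^{M-1}$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ be connected with $d\geq2$, and put $\tau:=\tau(A)$ and
$\delta:=\delta(A)$. Then $2^{1-d}\tau\leq g(A)\leq(7d^2)^d\delta$, and for all
$M\geq g(A)$,
\[
 \Bigl(2^{-d^2}\tau^{d+1}\Bigr)^{M-g(A)+1}\;\leq\;g(A^{(M)})\;\leq\;
 \Bigl((7d^2)^{d(d+1)}\delta^{d+1}\Bigr)^{M-1}.
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:upper}. Order an ear system of
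determinant $\tau$ as an ear sequence $c^1,\dots,c^d$, and fix an adapted basis
$u^1,\dots,u^d$. Lemma~\ref{lem:long}(a) and \eqref{eq:coeff} give
$g(A)\geq2^{1-d}\tau$ and $g(A)\geq3$.

For each $i$, apply Lemma~\ref{lem:long}(b) to $u=u^i$ and to an ordering of
the ear system that starts with $c^i$. This provides the tables required in
Lemma~\ref{lem:chain}, with $m=g(A)$ and $|\mu_i|\geq2^{-d}\tau$. Hence
\[
 g(A^{(M)})\geq2^{1-d}\tau\cdot\bigl(2^{-d^2}\tau^{d+1}\bigr)^{M-g(A)+1}.
\]
If $\tau\geq2^{d-1}$, this implies the claim. Otherwise
$2^{-d^2}\tau^{d+1}<1$ and the claim is trivial. \qed
\end{proof}

\section{Corollaries}\label{sec:cor}

To apply Theorem~\ref{thm:main}, we compare $\tau(A)$ and $\delta(A)$ with
\[
 \kappa(A):=\max\{\,|\pi_e(c)|:c\text{ a circuit of }A,\ e\in\supp(c)\,\}.
\]
If $A$ has full row rank, Cramer's rule shows that $\kappa(A)$ is at most the
largest absolute value of a maximal minor.

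\begin{lemma}\label{lem:compare}
Let $A$ be connected with $d\geq2$.
\begin{itemize}
\item[(a)] $\kappa(A)\leq\tau(A)\leq\delta(A)\leq(d-1)!\,\kappa(A)^{d-1}$.
\item[(b)] Let $A$ have full row rank and let $B$ be a column basis. For
$j\notin B$ let $q_j$ be the greatest common divisor of the maximal minors of
$A_{B\cup\{j\}}$. Then $\tau(A)\geq|\det A_B|^{d-1}/\prod_{j\notin B}q_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose a circuit $c$ and an index $e$ with $|\pi_e(c)|=\kappa(A)$, and
extend $\supp(c)\setminus\{e\}$ to a column basis. Then $c$ is the fundamental
circuit of $e$, and the other fundamental circuits vanish at $e$. So $\pi_e$
maps $\Lambda$ onto $\Z$ and the lattice generated by the fundamental circuits
onto $\kappa(A)\Z$. Their determinant is thus at least $\kappa(A)$.

Now let $b^1,\dots,b^d$ be independent circuits. Their determinant is the index
in $\Lambda/\Z b^1$ of the lattice generated by $b^2,\dots,b^d$. Suitable $d-1$
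of the forms $\pi_f$, $f\notin\supp(b^1)$, embed $\Lambda/\Z b^1$ into
$\Z^{d-1}$. The index is therefore at most the absolute determinant of a
$(d-1)\times(d-1)$ matrix with entries in $[-\kappa(A),\kappa(A)]$.

(b) Projection to the coordinates outside $B$ embeds $\Lambda$ into $\Z^d$ as
the kernel of a homomorphism to $\Z^r/A_B\Z^r$, hence with index at most
$|\det A_B|$. By Cramer's rule, the fundamental circuit of $j$ is mapped to
$\pm\det(A_B)/q_j$ times the $j$-th unit vector. The claim follows by comparing
indices. \qed
\end{proof}

\begin{corollary}\label{cor:law}
Let $A$ be connected with $d\geq2$, and assume that
\begin{itemize}
\item[(i)] $d=2$, or
\item[(ii)] $A$ has one row, or
\item[(iii)] $A$ has full row rank and its nonzero maximal minors are pairwise
coprime.
\end{itemize}
Then $g(A)\asymp\delta(A)$ and $\gamma(A)\asymp g(A)^{d+1}$. For
$A=(a_0,\dots,a_d)$ with positive entries and $\gcd(a_0,\dots,a_d)=1$ we have
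\begin{equation}\label{eq:tree}
 \delta(A)=\frac1{a_0\cdots a_d}\,\max_T\prod_{\{i,j\}\in T}\lcm(a_i,a_j),
\end{equation}
where $T$ runs through the spanning trees on $\{0,\dots,d\}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} it suffices to show $\tau(A)\asymp\delta(A)$.

(i) Two independent circuits span the kernel, so their supports meet by
connectivity. They form an ear system, and $\tau(A)=\delta(A)$.

(ii) All entries are nonzero by connectivity, and we may assume that they are
positive and coprime. The map $x\mapsto(a_ix_i)_i$ embeds $\Lambda$ into
$\Lambda':=\{y\in\Z^{d+1}:\sum_iy_i=0\}$ as the kernel of the natural map
$\Lambda'\to\prod_i\Z/a_i\Z$. By coprimality the latter is onto, so the index
is $a_0\cdots a_d$. The circuits are mapped to the vectors
$\lcm(a_i,a_j)(\mathbf e_i-\mathbf e_j)$. A set of $d$ of them is independent
exactly if the pairs $\{i,j\}$ form a spanning tree, and then the
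$\mathbf e_i-\mathbf e_j$ are a basis of $\Lambda'$. This proves
\eqref{eq:tree}. A tree can be grown from any of its edges by attaching one
leaf at a time, and such an order is an ear sequence. So $\tau(A)=\delta(A)$.

(iii) Let $B$ maximize $\Delta:=|\det A_B|$. No column is zero, so each
$A_{B\cup\{j\}}$ has two nonzero maximal minors, and $q_j=1$.
Lemma~\ref{lem:compare} gives
$\Delta^{d-1}\leq\tau(A)\leq\delta(A)\leq(d-1)!\,\Delta^{d-1}$. \qed
\end{proof}

In particular, a maximum spanning tree computation determines the Graver
complexity of a monomial curve in affine $(d+1)$-space up to a factor depending
only on $d$. The next statement applies to all connected matrices with $d\geq2$.

\begin{corollary}\label{cor:kappa}
For each $d\geq2$ there is a constant $C_d$ such that every connected matrix
$A$ with kernel of dimension $d$ satisfies
\[
 2^{-d^2}\,\kappa(A)^{d+1}\leq\gamma(A)\leq C_d\,\kappa(A)^{d^2-1}.
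\]
Both exponents are optimal for every $d$.
\end{corollary}

\begin{proof}
The inequalities follow from Theorem~\ref{thm:main} and
Lemma~\ref{lem:compare}(a). The rows $(1,1,N,\dots,N)$ and $(1,\dots,1,N)$ of
length $d+1$ both have $\kappa=N$. By \eqref{eq:tree} they have $\delta=N$ and
$\delta=N^{d-1}$, respectively. Corollary~\ref{cor:law} gives
$\gamma\asymp N^{d+1}$ for the first and $\gamma\asymp N^{d^2-1}$ for the
second. \qed
\end{proof}

For random matrices, the upper exponent is the typical one.

\begin{corollary}\label{cor:random}
Fix $r\geq1$, $d\geq2$ and $\varepsilon>0$, and choose $A$ uniformly from
$\{1,\dots,N\}^{r\times(r+d)}$. There is $K=K(r,d,\varepsilon)$ such that for
all large $N$, with probability at least $1-\varepsilon$,
\[
 K^{-1}\leq\frac{g(A)}{N^{r(d-1)}}\leq K\qquad\text{and}\qquad
 K^{-1}\leq\frac{\gamma(A)}{N^{r(d^2-1)}}\leq K.
\]
\end{corollary}

\begin{proof}
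The matrix $A/N$ converges in distribution to a uniform point of the unit cube,
and the zero set of a minor has measure zero. So there is $\alpha>0$ such that,
for large $N$ and with probability at least $1-\varepsilon/2$, all maximal
minors have absolute value at least $\alpha N^r$. Then $A$ is connected, its
kernel has dimension $d$, and $\kappa(A)\leq r!\,N^r$. Let $B$ consist of the
first $r$ columns. By Theorem~\ref{thm:main} and Lemma~\ref{lem:compare}, it
remains to bound the $q_j$ by a constant with probability at least
$1-\varepsilon/2$.

Each $q_j$ divides two distinct minors $f_1,f_2$, which are coprime as
polynomials over $\Q$. For such polynomials, the upper density of the integer
points at which some prime $p\geq P$ divides both values tends to $0$ as
$P\to\infty$. This is Ekedahl's sieve, see \cite[Lemma~5.1]{Po}. For each of
the finitely many primes $p<P$, the density of the points with $p^k\mid f_1$
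tends to $0$ as $k\to\infty$, because the $p$-adic zero set of $f_1$ has
measure zero. Choosing first $P$ and then $k$ large gives the required bound.
\qed
\end{proof}

\section{Sample construction}\label{sec:ex}

For $A=(1,1,N)$ the construction gives the correct leading constant as well.
The Graver basis consists of the vectors
\[
 w:=(1,-1,0),\qquad v^j:=(j,N-j,-1)\quad(0\leq j\leq N)
\]
and their negatives.

\begin{proposition}
For $A=(1,1,N)$, $N\geq3$, we have $N(N-2)^2\leq\gamma(A)\leq N(N+1)(N+2)$.
\end{proposition}

\begin{proof}
The circuits $v^0$ and $v^N=v^0+Nw$ form an ear sequence of determinant $N$.
The basis $v^0,w$ is adapted to it, since $w+v^0=v^1$. Consider the tables
\begin{gather*}
 \bigl(v^0,\ (N-2)v^0,\ v^N,\ \underbrace{-v^1,\dots,-v^1}_{N}\bigr),\\
 \bigl(w,\ (N-2)v^N,\ v^0,\ \underbrace{-v^{N-1},\dots,-v^{N-1}}_{N-1}\bigr).
\end{gather*}
In both, the bricks sum to zero. A nonzero conformal summand with first brick
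zero would give a nonzero integer multiple of the relation
\[
 (N-1)v^0+v^N-Nv^1=0\qquad\text{or}\qquad(N-1)v^N+v^0-Nv^{N-1}=0,
\]
respectively, and the second brick is too short for this. So both tables are
Graver basis elements. Lemma~\ref{lem:chain} with $m=N+3$ yields
\[
 g(A^{(M)})\geq\frac N2\,\bigl(N(N-2)^2\bigr)^{M-N-2}\qquad(M\geq N+3).
\]

For the upper bound, consider an element of $\Gr(A^{(M)})$ with bricks
$(x_t,y_t,z_t)$. We claim that
\begin{equation}\label{eq:norm}
 \sum_t(x_t^2+y_t^2)\leq N^2(N+1)(N+2).
\end{equation}
Decompose the bricks as in Lemma~\ref{lem:SS}. The claim is clear if the
resulting sequence has length two. Otherwise it consists of terms
$v^{a_1},\dots,v^{a_T}$ and $-v^{b_1},\dots,-v^{b_T}$, with $T\geq1$ and both
index sequences nondecreasing, together with $\ell\geq0$ copies of $w$ or of
$-w$.

We bound $T+\ell$ by the argument of Diaconis, Graham and Sturmfels \cite{DGS}.
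As $v^a-v^b=(a-b)w$, the numbers $a_i-b_i$ and $\ell$ numbers $\pm1$ form a
minimal zero-sum sequence of nonzero integers. Let $P$ be its largest and $-Q$
its smallest term. If we always add a negative term to a positive partial sum
and a positive term otherwise, the partial sums stay in $[1-Q,P]$. Hence
$T+\ell\leq P+Q$. If $P=1$ or $Q=1$, then $P+Q\leq N+1$. Otherwise $P=a_i-b_i$
and $Q=b_j-a_j$ for some $i,j$, and by monotonicity
$P+Q=(a_i-a_j)+(b_j-b_i)\leq N$. Thus $T+\ell\leq N+1$, and in particular
$\ell\leq N$.

If $x_t>N$, then brick $t$ contains some term $v^j$, so
$v^N\sqsubseteq(x_t,y_t,z_t)$. Likewise $x_{t'}<-N$ implies
$-v^N\sqsubseteq(x_{t'},y_{t'},z_{t'})$. By minimality, these cannot both occur.
With $\sigma_x:=\sum_t\max(x_t,0)=\sum_t\max(-x_t,0)$ we get
$\sum_tx_t^2\leq\sigma_x^2+N\sigma_x$, and the same holds for $y$. Since
$\sigma_x+\sigma_y=NT+\ell\leq N(N+1)$, inequality \eqref{eq:norm} follows.

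We finish with Hadamard's inequality and Cramer's rule, as indicated in
\cite{BO} for $N=1$. In the coordinates $(x_t,y_t)_{t<M}$, the integer kernel
of $A^{(M)}$ has index $N^{M-1}$ in $\Z^{2(M-1)}$. By \eqref{eq:norm}, any
$2(M-1)$ independent elements of $\Gr(A^{(M)})$ have determinant at most
$H:=(N(N+1)(N+2))^{M-1}$ in this kernel. So the circuits of the matrix with
column set $\Gr(A^{(M)})$ have $1$-norm at most $(2M-1)H$. The multiplicity
vector of a minimal zero-sum sequence in $\Gr(A^{(M)})$ lies in the Graver
basis of that matrix. It is therefore a combination of at most
$|\Gr(A^{(M)})|=O(M^{g(A)})$ circuits with coefficients in $[0,1]$. Hence
$g(A^{(M)})=O(M^{g(A)+1}H)$ for fixed $N$. \qed
\end{proof}

This example also shows that the growth rate need not set in early. The
circuits of $(1,1,1)^{(M)}$ have entries $0,\pm1$. Rescaling shows that those
of $A^{(M)}$ satisfy $|x_t|\leq N$ and $|z_t|\leq1$. Since $(x_t,z_t)_{t<M}$
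are lattice coordinates on the kernel,
$\delta(A^{(M)})\leq(2M-2)!\,N^{M-1}$. The first bound of
Lemma~\ref{lem:upper}, applied to $A^{(M)}$, now gives $g(A^{(M)})=O(N^{M-1})$
for fixed $M$ and $N\to\infty$. Thus no bound
$g(A^{(M)})\geq(cN^3)^{M-M_0}$ holds for all $M\geq M_0$ with $c>0$ and $M_0$
independent of $N$. The threshold $g(A)$ in Theorem~\ref{thm:main} therefore
cannot be replaced throughout by a function of $d$ alone.

\end{document}
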